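# The Sample Complexity of Tensor Ring Completion on a Compressed Core

Claude

*Autonomous unpublished manuscript*

**Abstract**—The tensor ring nuclear norm (TRNN) estimator of Qiu, Zhou, Zhao and Xie completes a $d\times\cdots\times d$ tensor of order $K$ and bounded tensor ring rank from about $d^{\lceil K/2\rceil}$ noisy entries. Its fast variant, FaNTRC, places the penalty on a Tucker core of side $R$ and is presented as an equivalent program. We show that FaNTRC defines a statistically stronger estimator, and we bound how far such compression can go. No orthogonally invariant norm, under any tuning, recovers even the all-ones tensor from fewer than order $dR^{(K-2)/(K-1)}+R^{K/2}$ noiseless entries. For TRNN, the sample complexity of the global minimizer is $dR^{(K-2)/(K-1)}+R^{\lceil K/2\rceil}$ up to logarithms. This holds for all $R$ outside an explicit intermediate range, where our bounds differ by at most a further factor $R^{1/(K-1)}$. For small cores, TRNN is therefore optimal among all invariant norms, whereas the nuclear norm of any single unfolding needs $dR$ entries.

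**Index Terms**—Tensor completion, tensor ring nuclear norm, Tucker compression, sample complexity, lower bounds.

## I. Introduction

Tensor completion estimates a multiway array from a small fraction of its entries. A common model for high-order data is the tensor ring (TR) decomposition [2]. Since TR rank is hard to optimize, it is often replaced by TRNN, an average of the nuclear norms of balanced circular unfoldings [3]. Huang et al. [4] proved exact recovery for this norm. Qiu et al. [1] treated noisy observations and showed that about $r^2d^{\lceil K/2\rceil}$ entries suffice at TR rank $r$. They call their convex estimator NTRC.

To avoid large singular value decompositions, Qiu et al. also introduced FaNTRC, which writes the unknown in Tucker form and evaluates TRNN on the $R\times\cdots\times R$ core. The device was used earlier for the Tucker nuclear norm [7], and it is available for any norm invariant under orthogonal changes of basis in each mode (see also [8]). The true rank is usually unknown, so $R$ has to be overspecified.

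What does overspecification cost? Parameter counting gives the sufficient sample size $dR+R^K$, up to logarithms [9]. For matrices, the nuclear norm removes the dependence on $R$ altogether [13]. We show that for tensors the answer lies strictly between these two. Our contributions are as follows.

1. We construct a low-rank interpolant that defeats every orthogonally invariant norm below $dR^{(K-2)/(K-1)}$ samples.
2. We prove that TRNN attains this bound for small cores, and that no single unfolding does. The proof uses the crossing of neighboring circular unfoldings.
3. For the choice $R\asymp r^2$ made in the synthetic experiments of [1], we show that the sample complexity is $dr^2+r^{2\lceil K/2\rceil+2}$ up to logarithms.

Section II fixes notation. Section III states the results and compares them with earlier work, and Section IV concludes. The proofs are in the appendices.

## II. Notations and Preliminaries

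### A. Notations

Fix $K\ge3$, and let $d\ge2$ and $1\le R\le d$. Put
$$D=d^K,\qquad s=\lceil K/2\rceil,\qquad \gamma=\frac{K-2}{K-1},\qquad \ell=\log(4d).$$
The positive constants $c,c_0,d_0$, and those hidden by $\lesssim$, depend only on $K$. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$.

A tensor is a function on $[d]^K$. The symbol $P$ denotes the uniform average over $[d]^K$, and $P_N$ the average over i.i.d. uniform points $x^1,\dots,x^N$.

### B. Tensor Preliminaries

For a set $S$ of modes, $T_{(S)}$ is the unfolding whose rows are indexed by the modes in $S$. Modes are numbered modulo $K$, and $I_k=\{k,\dots,k+s-1\}$. A tensor has TR rank at most $r$ if $T(x)=\operatorname{tr}(A_1(x_1)\cdots A_K(x_K))$ for $r\times r$ matrices $A_j(i)$. In that case every $T_{(I_k)}$ and every $T_{(j)}$ has rank at most $r^2$.

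**Definition 1 (TRNN [3]).** $\|T\|_{\rm trnn}=\frac1K\sum_{k=1}^K\|T_{(I_k)}\|_*$.

**Definition 2 (Invariant norm).** A norm $\Omega$ is *invariant* if $\Omega(T\times_1O_1\cdots\times_KO_K)=\Omega(T)$ for all orthogonal matrices $O_j$.

Examples are TRNN, the Tucker and tensor train nuclear norms, the latent nuclear norm and the tensor nuclear norm.

### C. Probabilistic Tools

Besides symmetrization and contraction [21], we use two standard facts.

**(F1)** [21] Suppose that changing one sample changes $\Psi$ by at most $1/N$. Then $\mathbb Ee^{t(\Psi-\mathbb E\Psi)}\le e^{t^2/(8N)}$. Hence the expected maximum of $M$ such centered variables is at most $\sqrt{\log M/(2N)}$.

**(F2)** [20] Let $X_n$ be independent centered matrices with at most $D$ rows and columns, and let $v=\|\sum\mathbb EX_nX_n^\top\|\vee\|\sum\mathbb EX_n^\top X_n\|$. If all $\|X_n\|\le t$, then $\mathbb E\|\sum X_n\|\lesssim\sqrt{v\ell}+t\ell$. If each $X_n$ is a standard Gaussian multiple of a fixed matrix, then $\mathbb E\|\sum X_n\|\lesssim\sqrt{v\ell}$.

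## III. Tensor Completion on a Compressed Core

### A. The Problem Formulation

We observe $y_n=T^*(x^n)+\sigma\xi_n$ for $n\in[N]$, with $0\le\sigma\le1$. The $\xi_n$ are centered, have unit variance, and are independent of each other and of the sampled positions. Let
$$\mathcal S_R=\{T:\ \|T\|_\infty\le1,\ \operatorname{rank}T_{(j)}\le R\text{ for all }j\}.$$
For a norm $\Omega$ and $\lambda>0$, let $\hat T$ be any global minimizer of
$$\min_{T\in\mathcal S_R}\ \frac12\sum_{n=1}^N\big(y_n-T(x^n)\big)^2+\lambda\,\Omega(T).\tag{1}$$
Its *risk* is $\mathbb E\|\hat T-T^*\|_F^2/D$.

A tensor and its orthogonal Tucker core have the same TRNN [1, Theorem 3]. So for $\Omega=\|\cdot\|_{\rm trnn}$, problem (1) is the FaNTRC program, and $R=d$ gives NTRC.

### B. Non-asymptotic Upper Bound

**Theorem 1.** *Let $\Omega=\|\cdot\|_{\rm trnn}$, let $T^*\in\mathcal S_R$ have TR rank at most $r$, and let $0<\epsilon<1$. Set $\lambda=c_0\epsilon N/(r\sqrt D)$. The risk is at most $\epsilon$ if either*
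$$N\ge(r\ell/\epsilon)^c\,\big(dR^\gamma+R^{\,s+K/(K-1)}\big)\tag{2}$$
*or*
$$N\ge(\ell/\epsilon)^c\,\big(dR+r^2R^s\big).\tag{3}$$

The proof is in Appendix A. Condition (2) is the main case. It allows polynomially fewer samples than the $dR$ parameters of a single Tucker factor, so a union bound over the factors is not available.

### C. Lower Bound

**Theorem 2.** *Let $d\ge d_0$ and $\sigma=0$. Let $\lambda>0$ be arbitrary, possibly depending on the data. The risk of every minimizer of (1) is at least $1/2$ in each of the following cases.*

1. *$\Omega$ is any invariant norm, $T^*$ is the all-ones tensor, and $N\le c_0(dR^\gamma+R^{K/2})$.*
2. *$\Omega$ is the nuclear norm of any single unfolding, $T^*$ is the all-ones tensor, and $N\le c_0dR$.*
3. *$\Omega$ is TRNN, with equal or unequal weights, $r$ is a power of two with $r^2\le R$, $T^*$ is an explicit sign tensor of TR rank at most $r$, and $N\le c_0r^2R^s$.*

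The proof is in Appendix E. The term $dR^\gamma$ comes from a construction resembling a Bloom filter [14]. One mode sorts the samples into $R$ groups, and each of the other $K-1$ modes records which indices occur in each group.

For the TRNN penalty, let $N^*$ be the least $N$ at which some $\lambda$ gives risk at most $1/4$ for all admissible noise and all $T^*\in\mathcal S_R$ of TR rank at most $r$.

**Corollary 1.** *For $d\ge d_0$, the following hold up to factors $\ell^c$.*

1. *Let $r$ be fixed, and allow constants to depend on it. If $R^{\,s+2/(K-1)}\le d$ or $R^{\,s-1}\ge d$, then*
$$N^*\asymp dR^{\frac{K-2}{K-1}}+R^{\lceil K/2\rceil}.$$
*For the remaining $R$, $N^*$ lies between this quantity and $R^{1/(K-1)}$ times it.*
2. *If $r^2\le R\le2r^2$, then $N^*\asymp dr^2+r^{2\lceil K/2\rceil+2}$.*

In the range $R^{s+2/(K-1)}\le d$, replacing TRNN by another invariant norm can therefore save only logarithms. For even $K$, the same is true when $R^{s-1}\ge d$.

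### D. Comparisons with Previous Work

We first compare with [1].

1. *Equivalence of NTRC and FaNTRC.* Take the all-ones tensor, $\sigma=0$, $N=\lfloor c_0d^s\rfloor$ and $R\le d^{1-a}$ for a fixed $a>0$. As $d$ grows, the risk of suitably tuned FaNTRC tends to zero by (3). The risk of NTRC is at least $1/2$ for every $\lambda$, by Theorem 2 with $R=d$. Thus the ranks in the equivalence theorem [1, Theorem 4] must be read as those of the NTRC solution. The theorem fails for the ranks of the true tensor, even with $R$ as large as $d^{1-a}$.
2. *Minimax optimality.* Theorem 2 confirms that NTRC itself needs $r^2d^s$ samples. By (3), however, the minimax bound [1, Theorem 2] does not hold over tensors of bounded TR rank. Its test tensors are constrained in only one unfolding. This can also be seen by parameter counting [9].

The closest other results are the following.

1. For Gaussian measurements and no rank cap, a sum of nuclear norms does no better in order than its best term [5], [6]. Like those arguments, ours exhibits a feasible point with a small penalty. Under a rank cap and entry sampling the conclusion changes: TRNN beats every single unfolding by the factor $R^{1/(K-1)}$ for small cores, up to logarithms.
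2. Zheng and Tomioka [11] interpolate between convex and nonconvex estimators through a subspace dimension. They give upper bounds for denoising a fully observed tensor.
3. The M-norm and max-qnorm [10] achieve sample complexity linear in $d$ at bounded CP rank. They are not orthogonally invariant. Theorem 2 limits the penalties that can be moved to the core, and is not a bound on all estimators.

Several proof ideas are borrowed. Gaussian smoothing of multilinear forms is a PAC-Bayesian technique, used for random tensors in [15]. Inequality (8) is a nuclear norm analogue of the weak monotonicity of quantum entropy [16] and of a rank inequality in [17]. Decomposition (10) is a Hahn–Banach decomposition [22] based on the duality in [18]. Iterating the matrix Khintchine inequality goes back to [19].

## IV. Conclusions

Compressing to a small core lowers the sample complexity of TRNN completion from $d^{\lceil K/2\rceil}$ to $dR^{(K-2)/(K-1)}$, and no invariant penalty lowers it further by more than logarithms. We have not closed the intermediate range in Corollary 1, nor optimized the dependence on $r$ in (2). Theorem 1 concerns global minimizers and makes no claim about the iterative algorithm of [1]. The conditional barrier of Barak and Moitra [12] suggests that polynomial-time methods cannot in general reach these sample sizes.

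## Appendix A: Proof of Theorem 1

A *feature map* of width $a\le d$ is a map $u:[d]\to\mathbb R^a$ with $\frac1d\sum_iu(i)u(i)^\top\preceq I$. Projecting onto a subspace or padding with zeros preserves this property. For a core $C\in\mathbb R^{a_1\times\cdots\times a_m}$ with $m\le K$, put
$$C[u](x)=\langle C,\,u_1(x_1)\otimes\cdots\otimes u_m(x_m)\rangle.$$
A *vector-valued core* has one extra mode, which is left uncontracted. Suprema over $u$ range over all feature maps of the appropriate widths.

Let $\phi(z)=1\wedge\|z\|$. This function is subadditive and 1-Lipschitz. Given $\beta\ge1$ with $N\ge d\beta$, define
$$\theta=\sqrt{d\beta/N},\qquad\kappa_j=1\vee\frac{a_j}\beta,\qquad G(\mathbf a)=\frac{\prod_j\kappa_j}{\min_j\kappa_j}.$$

The first lemma shows that wide blocks of a core with bounded TRNN have small Frobenius norm.

**Lemma 1.** *Let $\Lambda\ge1$ and $\beta=\Lambda R^\gamma$. Let $C\in(\mathbb R^R)^{\otimes K}$ satisfy $\|C_{(I_k)}\|_*\le\tau$ for all $k$. For each mode $j$ there are orthogonal projectors $Q_{j,a}$ of rank at most $a$, indexed by the powers of two $a\le R$ and summing to the identity, with the following property. Every block $C_{\mathbf a}=C\times_1Q_{1,a_1}\cdots\times_KQ_{K,a_K}$ with $\max_ja_j>\beta$ satisfies*
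$$G(\mathbf a)\,\|C_{\mathbf a}\|_F^2\le s\tau^2/\sqrt\Lambda.$$

The next two lemmas bound the overfitting caused by features that depend on the sample. The division by $\min_j\kappa_j$ in $G$ is what makes the exponent $\gamma$ sharp.

**Lemma 2.** *For a fixed, possibly vector-valued, core on $m$ modes, let $w=\sqrt{G(\mathbf a)}\,\|C\|_F$. Then*
$$\Gamma(C):=\mathbb E\sup_uP_N\phi(C[u])\lesssim\ell^K(w^{1/m}+\theta).$$

**Lemma 3.** *Let $\tau\ge1$ and $\kappa\ge1\vee(R/\beta)$. Let $C$ range over the cores in $(\mathbb R^R)^{\otimes K}$ with $\|C_{(I_1)}\|_*\le\tau$ and $\|C\|_F\le F$. Then*
$$\mathbb E\sup_{C,u}P_N\phi(C[u])\lesssim\kappa^{K/2}\Big(F+\tau\sqrt{\ell R^s/N}\Big)+\theta.$$

Together these give a finite approximation of the class
$$\mathcal C(\tau)=\{T\in\mathcal S_R:\ \|T_{(I_k)}\|_*\le\tau\sqrt D\text{ for all }k\}.$$

**Lemma 4.** *Let $\tau\ge1$, $0<\zeta<1$ and $\Lambda=s^2\tau^4\zeta^{-4K}$. Let $(\beta,\kappa)$ be either $(\Lambda R^\gamma,R^{1/(K-1)})$ or $(R,1)$. Put $\varrho=\lceil\tau^2\kappa^K/\zeta^2\rceil$, and suppose that*
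$$N\ge\zeta^{-2}(d\beta+\varrho R^s)\log(4d/\zeta).\tag{4}$$
*Then there is a deterministic map $T\mapsto T^\circ$ from $\mathcal C(\tau)$ to a finite set $\mathcal N$ of $[-1,1]$-valued tensors such that*
$$\log|\mathcal N|\lesssim\zeta^2N,\qquad\mathbb E\sup_{T\in\mathcal C(\tau)}P_N|T-T^\circ|\lesssim\ell^{2K}\zeta.$$

*Proof of Theorem 1.* Put $\eta=c_0\epsilon$, $\tau=2Kr/\eta^2$ and $\zeta=\eta^2\ell^{-2K}$. For $c$ large, (2) implies (4) for the first choice of $(\beta,\kappa)$, and (3) implies it for the second.

We have $\|T^*_{(I_k)}\|_*\le r\sqrt D$, so $T^*\in\mathcal C(\tau)$. Comparing the objective at $\hat T$ and $T^*$ gives
$$\frac1{2N}\sum_n(y_n-\hat T(x^n))^2+\frac{\eta\|\hat T\|_{\rm trnn}}{r\sqrt D}\le\frac{\sigma^2}{2N}\sum_n\xi_n^2+\eta.\tag{5}$$
With probability at least $1-\eta$, we have $N^{-1}\sum\xi_n^2\le1/\eta$. On this event (5) implies $\hat T\in\mathcal C(\tau)$. Expanding the square in (5) also gives
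$$P_N(\hat T-T^*)^2\le\frac{2\sigma}N\sum_n\xi_n(\hat T-T^*)(x^n)+2\eta.$$
The loss never exceeds 4. So the risk is at most $\mathbb ES_1+2\mathbb ES_2+6\eta$, where the nonnegative variables $S_1,S_2$ are
$$S_1=\sup_{T\in\mathcal C(\tau)}(P-P_N)(T-T^*)^2,\qquad S_2=\sup_{T\in\mathcal C(\tau)}\frac1N\sum_n\xi_n(T-T^*)(x^n).$$

Lemma 4 gives $\mathbb E\sup P_N|T-T^\circ|\lesssim\eta^2$, and hence also $\sup P|T-T^\circ|\lesssim\eta^2$. Replacing $T$ by $T^\circ$ therefore changes $\mathbb ES_1$ by $O(\eta^2)$. It changes $\mathbb ES_2$ by $O(\eta)$, by Cauchy–Schwarz and $|T-T^\circ|\le2$.

Over $\mathcal N$, both expected maxima are $O(\sqrt{\log|\mathcal N|/N})=O(\zeta)$. For $S_1$ this is (F1). For $S_2$, symmetrize, condition on the $\xi_n$ and $x^n$, and use the sub-Gaussian maximal inequality together with $\mathbb E\sum\xi_n^2=N$. The risk is thus $O(\eta)$, which is at most $\epsilon$ for small $c_0$. ∎

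## Appendix B: Proof of Lemma 1

*Step 1: the projectors.* By the singular value decomposition, $C_{(I_k)}=Y_kZ_k^\top$ with $\|Y_k\|_F^2=\|Z_k\|_F^2\le\tau$. Regard $Y_k$ as a tensor with the modes $I_k$ and one bond mode. The matrix
$$\omega_j=\sum_{k:\,j\in I_k}(Y_k)_{(j)}(Y_k)_{(j)}^\top$$
has trace at most $s\tau$. Order its eigenvectors by decreasing eigenvalue, and let $Q_{j,a}$ project onto those with index in $[a,2a)$. Then
$$\|Q_{j,a}(Y_k)_{(j)}\|^2\le s\tau/a\qquad(j\in I_k).\tag{6}$$

*Step 2: two unfoldings.* Take two arcs $I,I'$ among the $I_k$. Let $Y,Z$ and $Y',Z'$ be their factors after applying all the projectors $Q_{j,a_j}$. Let $p,p',q,q'$ index the modes in $I\setminus I'$, $I'\setminus I$, $I\cap I'$ and $(I\cup I')^c$, respectively. Using one factorization for each copy of $C_{\mathbf a}$ gives
$$\|C_{\mathbf a}\|_F^2=\sum_{q,q',l,l'}\Big(\sum_pY(p,q,l)Z'(p,q',l')\Big)\Big(\sum_{p'}Y'(p',q,l')Z(p',q',l)\Big).$$
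Each bracket is a matrix product. By Cauchy–Schwarz,
$$\|C_{\mathbf a}\|_F^2\le\tau\,\|Y_{(I\setminus I')}\|\,\|Y'_{(I'\setminus I)}\|.\tag{7}$$
For $I=I_j$ and $I'=I_{j+1}$, the two differences are $\{j\}$ and $\{j+s\}$. So (6) gives
$$\|C_{\mathbf a}\|_F^2\le s\tau^2/\sqrt{a_ja_{j+s}}.\tag{8}$$

For even $K$ we also take $I'=I_{j+2}$. The differences are then $\{j,j+1\}$ and $\{j+s,j+s+1\}$. In the eigenbases, $Y_{(\{j,j+1\})}$ is a stack of at most $a_{j+1}$ nonzero submatrices of $Y_{(j)}$. Its squared norm is therefore at most $a_{j+1}s\tau/a_j$. Treating $Y'$ in the same way yields
$$\|C_{\mathbf a}\|_F^2\le s\tau^2\sqrt{\frac{a_{j+1}\,a_{j+s}}{a_j\,a_{j+s+1}}}.\tag{9}$$

*Step 3: comparison with $G$.* Let $\kappa=R^{1/(K-1)}$ and $J=\{j:a_j>\beta\}\neq\emptyset$. All $\kappa_j$ are at most $\kappa$. Outside $J$ we have $\kappa_j=1$, and in $J$ we have $a_j=\Lambda\kappa^{K-2}\kappa_j$.

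*Case 1: $J$ contains a pair $\{j,j+s\}$.* Choose the pair so that some mode minimizing $\kappa_l$ lies outside it. This is automatic if $J\ne[K]$. If $J=[K]$, it is possible because a given mode excludes only two of the $K\ge3$ values of $j$. Then
$$G\le\kappa^{K-3}\kappa_j\kappa_{j+s}\le\kappa^{K-2}\sqrt{\kappa_j\kappa_{j+s}}=\sqrt{a_ja_{j+s}}/\Lambda,$$
and (8) gives the claim.

In the remaining cases $J$ and $J+s$ are disjoint, so $|J|\le K/2$.

*Case 2: $|J|\le(K-1)/2$, or $a_{j+s}\ge\kappa$ for some $j\in J$.* For every $j\in J$,
$$G\le\kappa^{|J|-1/2}\sqrt{\kappa_j},\qquad\sqrt{a_ja_{j+s}}=\sqrt\Lambda\,\kappa^{K/2-1}\sqrt{\kappa_ja_{j+s}}.$$
Under either hypothesis, some $j\in J$ satisfies $G\le\sqrt{a_ja_{j+s}/\Lambda}$. Again (8) applies.

*Case 3: otherwise.* Now $K=2s$, $|J|=s$, the complement of $J$ is $J+s$, and $a_l<\kappa$ outside $J$. Pick $j\in J$ with $j+1\notin J$. Then $j+s\notin J$ and $j'=j+s+1\in J$. We have $G\le\kappa^{s-1}\sqrt{\kappa_j\kappa_{j'}}$, so (9) gives
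$$G\|C_{\mathbf a}\|_F^2\le s\tau^2\kappa^{2-s}/\Lambda.$$
Since $s\ge2$, the proof is complete. ∎

## Appendix C: Proof of Lemmas 2 and 3

### A. Two Supporting Lemmas

Define the smoothed features $\tilde u_j(i)=u_j(i)+\sqrt{\kappa_j}\,g_j(i)$, where the $g_j(i)$ are independent standard Gaussian vectors. For fixed $u$, the variables $\mu_j=\|P\tilde u_j\tilde u_j^\top\|$ are independent. They satisfy $\mathbb E\mu_j\lesssim\kappa_j$, because a $d\times a_j$ Gaussian matrix with $a_j\le d$ has expected squared norm $O(d)$.

**Lemma 5.** *Let $v=(v_j)_{j\in J}$ denote arbitrary maps $v_j:[d]\to\mathbb R^{a_j}$, for a set $J$ of modes. Let $\Psi(v)=\sup_fP_N\phi(f_v)$, where $f$ ranges over a fixed family and each $f_v(x)$ is linear in each $v_j$. Then*
$$\mathbb E\sup_u\Psi(u)\lesssim\sup_u\mathbb E\Psi(\tilde u)+\theta.$$

*Proof.* One of $z\pm z'$ has norm at least $\|z\|$, so $\phi(z)\le\phi(z+z')+\phi(z-z')$. Apply this one mode at a time and use the symmetry of $g_j$. This gives $\Psi(u)\le2^K\mathbb E_g\Psi(\tilde u)$ for every sample.

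Let $\pi$ be the law of $(\sqrt{\kappa_j}g_j)_{j\in J}$. The relative entropy of the law of $\tilde u$ with respect to $\pi$ is
$$\sum_{j,i}\frac{\|u_j(i)\|^2}{2\kappa_j}\le\frac{Kd\beta}2.$$
Let $\bar\Psi(v)$ be the mean of $\Psi(v)$ over the sample. The Donsker–Varadhan inequality gives, simultaneously for all $u$,
$$t\,\mathbb E_g(\Psi-\bar\Psi)(\tilde u)\le Kd\beta/2+\log\mathbb E_{v\sim\pi}e^{t(\Psi-\bar\Psi)(v)}.$$
By Jensen's inequality and (F1), the last term has expectation at most $t^2/(8N)$. Take $t=\sqrt{Nd\beta}$. ∎

**Lemma 6.** *Let $W(x)$ be a fixed matrix-valued function with at most $D$ rows and columns, and put $v=\|PWW^\top\|\vee\|PW^\top W\|$. Let $B$ range over a set of matrices with $\|B\|_*\le\tau$. Then*
$$\mathbb E\sup_BP_N\phi(\langle B,W\rangle)\lesssim\sup_BP|\langle B,W\rangle|+\tau\sqrt{\frac{\ell v}N}+\sqrt{\frac{\ell\,\tau\,P\|W\|}N}.$$

*Proof.* Replacing $W$ by $W'=W\mathbf 1\{\|W\|\le t\}$ costs at most $P\|W\|/t$. By symmetrization, contraction and (F2),
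$$\mathbb E\sup_B(P_N-P)\phi(\langle B,W'\rangle)\lesssim\frac\tau N\,\mathbb E\Big\|\sum_n\varepsilon_nW'(x^n)\Big\|\lesssim\frac\tau N\big(\sqrt{Nv\ell}+t\ell\big),$$
where the $\varepsilon_n$ are independent random signs. Optimize over $t$. ∎

### B. Proof of Lemma 2

We use induction on $m$. Write $F=\|C\|_F$.

For $m=1$, let $n_i$ be the number of samples with index $i$ in that mode. Then $P_N\|C[u]\|^2\le F^2d\max_in_i/N$. Since $\mathbb E\max_in_i\lesssim N/d+\ell$ and $N\ge d$, we get $\Gamma(C)\lesssim\sqrt\ell\,w$.

Let $m\ge2$. For a standard Gaussian vector $g$, we have $\phi(z)\lesssim\mathbb E\phi(\langle g,z\rangle)$. Contracting the output mode with $g$ and using Jensen's inequality therefore reduces the claim to scalar-valued cores. We may also assume $0<w\le1$.

*Step 1: decomposition.* Put $\kappa_0=\min_j\kappa_j$ and $h=F/\sqrt{\kappa_0}$. Below, $S$ ranges over the nonempty proper subsets of $[m]$. Let $C^0$ be the Euclidean projection of $C$ onto the convex set
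$$\mathcal K=\{X:\ \|X_{(S)}\|\le h\text{ for all }S\}.$$
Then $\|C^0\|_F\le F$, and $\sup_{X\in\mathcal K}\langle C-C^0,X\rangle=\langle C-C^0,C^0\rangle\le F^2$. The dual of a maximum of norms is the infimal convolution of their duals. Hence
$$C=C^0+\sum_SC^S,\qquad\sum_S\|C^S_{(S)}\|_*\le F^2/h=F\sqrt{\kappa_0}.\tag{10}$$
Since $\Gamma$ is subadditive, we can treat the terms separately.

*Step 2: the terms $C^S$.* Write $C^S_{(S)}=AB^\top$ with $\|A\|_F\|B\|_F\le F\sqrt{\kappa_0}$. Here $A$ and $B$ are vector-valued cores on $S$ and $S^c$. The product of their two values of $G$ is at most $\prod_j\kappa_j/\kappa_0^2$, so $w_Aw_B\le w$. Rescale the factors so that $w_A\le w^{|S|/m}$ and $w_B\le w^{|S^c|/m}$. Since $\phi(\langle z,z'\rangle)\le\phi(z)+\phi(z')$, the induction hypothesis gives
$$\Gamma(C^S)\le\Gamma(A)+\Gamma(B)\lesssim\ell^K(w^{1/m}+\theta).$$

*Step 3: the term $C^0$.* Group the left singular vectors of $C^0_{(1)}$ and of $C^0_{(2)}$ by dyadic index ranges $[b,2b)$. This splits $C^0$ into $O(\ell^2)$ pieces. A piece $X$ has widths $b_1\le a_1$ and $b_2\le a_2$ in its first two modes. It lies in $\mathcal K$ and satisfies
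$$\|X\|_F\le F,\qquad\|X_{(j)}\|\le F/\sqrt{b_j}\quad(j=1,2).$$

Apply Lemma 5 with $J=\{3,\dots,m\}$, keeping the supremum over $u_1,u_2$ inside $\Psi$. Let $M(x)$ be the $b_1\times b_2$ matrix obtained by contracting $X$ with $\tilde u_j(x_j)$ for $j\ge3$. Then $u_1(x_1)^\top M(x)u_2(x_2)=\langle B,W(x)\rangle$, where
$$W(x)=e_{x_1}e_{x_2}^\top\otimes M(x)$$
and $B$ is the outer product of the stacked vectors $(u_1(i))_i$ and $(u_2(i))_i$. Thus $\|B\|_*\le\tau:=d\sqrt{b_1b_2}$.

Put $\mu=\prod_{j\ge3}\mu_j$ and $\Pi=\prod_{j\ge3}\kappa_j$. Then $\mathbb E\mu\lesssim\Pi$ and $(\kappa_1\vee\kappa_2)\Pi\le G$. We apply Lemma 6 conditionally on the Gaussians and bound the expectations of its three terms.

The first term is at most $F\sqrt\mu$, whose expectation is $O(w)$.

For the second, $PWW^\top=d^{-1}I\otimes PMM^\top$ and $PMM^\top\preceq\mu X_{(1)}X_{(1)}^\top$, and likewise for the transposes. So $v\le\mu F^2/(d(b_1\wedge b_2))$. Since $N\ge d\beta$,
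$$\tau\sqrt{\ell v/N}\le F\sqrt{\ell\mu(\kappa_1\vee\kappa_2)},$$
whose expectation is $O(\sqrt\ell\,w)$.

For the third, expand $M$ using $\tilde u_j=u_j+\sqrt{\kappa_j}g_j$. A term containing some $u_l$ has mean squared Frobenius norm at most $F^2\Pi/\kappa_l\le h^2\Pi$. The remaining term is $\sqrt\Pi$ times the contraction of $X$ with $m-2$ independent Gaussian vectors.

When one mode of a tensor is contracted with a Gaussian vector, each unfolding of the result is a Gaussian matrix series. Its two variance matrices are Gram matrices of unfoldings of the original tensor. By (F2), the largest spectral norm of an unfolding therefore grows by a factor $O(\sqrt\ell)$ in expectation. Iterating from $X\in\mathcal K$ gives
$$\mathbb E_gP\|W\|\lesssim\ell^{(m-2)/2}h\sqrt\Pi.$$
We also have $\tau/N\le\sqrt{\kappa_1\kappa_2}$ and $h\sqrt{\kappa_1\kappa_2\Pi}=w$. So the third term has expectation $O(\ell^{m/4}\sqrt w)$.

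Summing over the pieces gives $\Gamma(C^0)\lesssim\ell^{2+m/4}(\sqrt w+\theta)$. Since $2+m/4\le K$ and $\sqrt w\le w^{1/m}$, the induction is complete. ∎

### C. Proof of Lemma 3

Apply Lemma 5 to all modes, with the supremum over $C$ inside $\Psi$. Then apply Lemma 6 to $B=C_{(I_1)}$ and
$$W=\Big(\bigotimes_{j\le s}\tilde u_j\Big)\Big(\bigotimes_{j>s}\tilde u_j\Big)^\top.$$
With $\mu=\prod_j\mu_j$, independence of the coordinates of $x$ gives
$$P|\langle B,W\rangle|\le F\sqrt\mu,\qquad v\le\mu R^s,\qquad P\|W\|\le\sqrt\mu\,R^s.$$
The claim follows from $\mathbb E\mu\lesssim\kappa^K$ and $\tau\ge1$. ∎

## Appendix D: Proof of Lemma 4

Write $T\in\mathcal C(\tau)$ as $C[u]$, with $C\in(\mathbb R^R)^{\otimes K}$ and $Pu_ju_j^\top=I$. The unfoldings of $C$ and of $T/\sqrt D$ have the same nonzero singular values. So $\|C\|_F\le1$ and $\|C_{(I_k)}\|_*\le\tau$.

For the first choice of $(\beta,\kappa)$, apply Lemma 1. Call the sum of the blocks with all $a_j\le\beta$ the *head*, and the other $O(\ell^K)$ blocks the *tails*. For the second choice, the head is $C$ and there are no tails. In both cases the head has widths at most $2\beta\wedge R$. Every piece is a mode-wise projection of $C$, so it inherits both norm bounds. Truncate the singular value decomposition of each piece across $I_1$ at rank $\varrho$.

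*Remainders.* Each discarded part has nuclear norm at most $\tau$ and Frobenius norm at most $\tau/\sqrt\varrho\le\zeta\kappa^{-K/2}$. By Lemma 3 and (4), the expected supremum of $P_N\phi$ over all such parts and all features is $O(\zeta)$.

*Truncated tails.* Fix $\mathbf a$ and express the block in bases of the ranges of its projectors. By Lemma 1 and the choice of $\Lambda$, it belongs to a fixed set of cores: those of widths $\mathbf a$, of rank at most $\varrho$ across $I_1$, and with $\sqrt{G(\mathbf a)}\|\cdot\|_F\le\zeta^K$. Covering the two matrix factors shows that this set contains a $\zeta d^{-K/2}$-net of log-cardinality $O(\varrho R^s\log(4d/\zeta))=O(\zeta^2N)$.

Feature maps satisfy $\|u_j(i)\|\le\sqrt d$, so passing to the net changes each entry by at most $\zeta$. Apply Lemma 2 to each net point $X$, and apply (F1) to the variables $\sup_uP_N\phi(X[u])$. The expected supremum of $P_N\phi$ over all truncated tails of type $\mathbf a$ is then $O(\ell^K\zeta)$.

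*Truncated head.* This tensor is multilinear in $K$ feature matrices of Frobenius norm at most $d$ and two matrix factors of Frobenius norm at most 1. These have $O(d\beta+\varrho R^s)$ entries in total. By a volume argument and (4), the truncated heads have a $\zeta$-net in $\|\cdot\|_\infty$ of log-cardinality $O(\zeta^2N)$.

Let $T^\circ$ be the net point nearest to the truncated head, clipped to $[-1,1]$. Since $\|T\|_\infty\le1$, the difference $|T-T^\circ|$ is pointwise at most $2\zeta$ plus twice the sum of $\phi$ over the remainders and truncated tails. Adding their $O(\ell^K)$ bounds proves the lemma. ∎

## Appendix E: Proof of Theorem 2 and Corollary 1

Suppose that $\|T^*\|_F^2=D$ and that $\langle T,T^*\rangle\le b\,\Omega(T)$ for all $T$. Let $V\in\mathcal S_R$ agree with $T^*$ on the sample. Its squared loss is zero, so $\Omega(\hat T)\le\Omega(V)$ for every $\lambda>0$. Hence
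$$\|\hat T-T^*\|_F^2/D\ge1-2b\,\Omega(V)/D.$$
It suffices to construct $V$ with $\mathbb E\,b\,\Omega(V)/D\le1/4$.

*Part 1.* Unit rank-one tensors form a single orbit, so we may normalize $\Omega$ to equal 1 on them. Any orthogonal projector $Q$ is the average of the orthogonal matrices $I$ and $2Q-I$. So projecting every mode onto the constants does not increase $\Omega$. For the all-ones tensor we can therefore take $b=\sqrt D$.

Partition $[d]$ into classes $E_1,\dots,E_R$ of size at most $2d/R$. Let $n_g$ be the number of samples whose first index lies in $E_g$, and define
$$B_g=E_g\times\prod_{j=2}^K\{x^n_j:\ x^n_1\in E_g\},\qquad V=\sum_{g=1}^R\mathbf 1_{B_g}.$$
The boxes $B_g$ are disjoint and cover the sample. Each indicator has rank at most one, so $V\in\mathcal S_R$. The triangle inequality gives
$$\Omega(V)/\sqrt D\le\sum_g\sqrt{2/R}\,(n_g/d)^{(K-1)/2}.$$
Each $n_g$ is binomial with mean at most $2N/R$, so $\mathbb En_g^{K-1}\le(2N/R+K)^{K-1}$. By Jensen's inequality and $R^{1/(K-1)}\le\sqrt d$,
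$$\frac{\mathbb E\,\Omega(V)}{\sqrt D}\le\sqrt2\Big(\frac{2N}{dR^\gamma}+\frac K{\sqrt d}\Big)^{(K-1)/2}.$$
For small $c_0$ and large $d_0$, this is at most $1/4$ whenever $N\le2c_0dR^\gamma$.

Otherwise $N\le2c_0R^{K/2}$. Let $V$ be the indicator of the union of the cells $E_{g_1}\times\cdots\times E_{g_K}$ that contain a sample. Then $V\in\mathcal S_R$ and $\Omega(V)/\sqrt D\le N(2/R)^{K/2}\le1/4$.

*Part 2.* One side of the unfolding contains two modes, say 1 and 2. In the boxes $B_g$, replace the factors with $j\ge3$ by $[d]$. The resulting $V$ has rank at most one in this unfolding. Hence $\Omega(V)^2/D=\|V\|_F^2/D\le2N/(dR)$, which suffices.

*Part 3.* Let $H$ be an $r\times r$ Hadamard matrix. Choose a map $i\mapsto(p(i),q(i))$ from $[d]$ to $[r]^2$ whose fibers have size at most $\lceil d/r^2\rceil$. Put
$$T^*(x)=\prod_{j=1}^KH\big(q(x_j),p(x_{j+1})\big).$$
The matrices $A_j(i)=He_{p(i)}e_{q(i)}^\top$ show that its TR rank is at most $r$.

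Enlarge all fibers to size $\lceil d/r^2\rceil$, which at most doubles the side length. Up to permutations and signs of rows and columns, each circular unfolding is then a Kronecker product of two Hadamard matrices and an all-ones matrix. It has $r^2$ equal nonzero singular values. Passing back to a submatrix gives $\|T^*_{(I_k)}\|\le2^{K/2}\sqrt D/r$. This number can serve as $b$ for any nonnegative weights summing to one.

Split each fiber into at most $\lfloor R/r^2\rfloor$ classes of size at most $5d/R$. The tensor $T^*$ is constant on the resulting cells. Let $V$ equal $T^*$ on the cells that contain a sample, and zero elsewhere. Then $V\in\mathcal S_R$, its circular unfoldings have rank at most $R^{K-s}$, and $\|V\|_F^2\le N(5/R)^KD$. Therefore
$$b\,\Omega(V)/D\le\sqrt{10^KN/(r^2R^s)}\le1/4.$$
This proves Theorem 2. ∎

*Proof of Corollary 1.* For the first statement, the lower bound follows from Parts 1 and 3 of Theorem 2 with $r=1$. If $R^{s+2/(K-1)}\le d$, then $R^{s+K/(K-1)}\le dR^\gamma$, and (2) matches it. If $R^{s-1}\ge d$, then $dR\le R^s$, and (3) matches it. For the other $R$, use (3) and $dR+R^s\le R^{1/(K-1)}(dR^\gamma+R^s)$.

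For the second statement, (3) gives the upper bound. Part 3, with $r$ rounded down to a power of two, gives the lower bound $r^{2s+2}$.

The term $dr^2$ follows from the usual counting argument. Let $p:[d]\to[r]$ have fibers of size at most $2d/r$. Let $T^*(x)$ be a uniformly random sign function of $(p(x_1),x_2,p(x_3))$. It has TR rank at most $r$ and lies in $\mathcal S_R$. The sample reveals the signs on at most a fraction $4N/(dr^2)$ of the entries, and the mean squared error on the rest is at least 1. So every estimator has worst-case risk at least $1/2$ when $N\le dr^2/8$. ∎

## References

[1] Y. Qiu, G. Zhou, Q. Zhao, and S. Xie, "Noisy tensor completion via low-rank tensor ring," arXiv:2203.08857, 2022.

[2] Q. Zhao, G. Zhou, S. Xie, L. Zhang, and A. Cichocki, "Tensor ring decomposition," arXiv:1606.05535, 2016.

[3] J. Yu et al., "Tensor-ring nuclear norm minimization and application for visual data completion," arXiv:1903.08888, 2019.

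[4] H. Huang, Y. Liu, and C. Zhu, "Provable tensor ring completion," arXiv:1903.03315, 2019.

[5] C. Mu, B. Huang, J. Wright, and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," arXiv:1307.5870, 2013.

[6] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, 2015.

[7] Y. Liu, F. Shang, W. Fan, J. Cheng, and H. Cheng, "Generalized higher order orthogonal iteration for tensor learning and decomposition," *IEEE Trans. Neural Netw. Learn. Syst.*, 2016.

[8] B. Jiang, F. Yang, and S. Zhang, "Tensor and its Tucker core: The invariance relationships," arXiv:1601.01469, 2016.

[9] B. Khavari and G. Rabusseau, "Lower and upper bounds on the pseudo-dimension of tensor network models," *NeurIPS*, 2021.

[10] N. Ghadermarzy, Y. Plan, and Ö. Yılmaz, "Near-optimal sample complexity for convex tensor completion," arXiv:1711.04965, 2017.

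[11] Q. Zheng and R. Tomioka, "Interpolating convex and non-convex tensor decompositions via the subspace norm," arXiv:1503.05479, 2015.

[12] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," *COLT*, 2016.

[13] N. Srebro and A. Shraibman, "Rank, trace-norm and max-norm," *COLT*, 2005.

[14] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Commun. ACM*, 1970.

[15] N. Zhivotovskiy, "Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle," *Electron. J. Probab.*, 2024.

[16] E. H. Lieb and M. B. Ruskai, "Proof of the strong subadditivity of quantum-mechanical entropy," *J. Math. Phys.*, 1973.

[17] J. Cadney, M. Huber, N. Linden, and A. Winter, "Inequalities for the ranks of multipartite quantum states," *Linear Algebra Appl.*, 2014.

[18] R. Tomioka and T. Suzuki, "Convex tensor decomposition via structured Schatten norm regularization," arXiv:1303.6370, 2013.

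[19] U. Haagerup and G. Pisier, "Bounded linear operators between C\*-algebras," *Duke Math. J.*, 1993.

[20] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[22] W. T. Gowers, "Decompositions, approximate structure, transference, and the Hahn–Banach theorem," *Bull. London Math. Soc.*, 2010.
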